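\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{Fees and profit allocation\\ in distribution chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the retailers-supplier games of Guardiola, Meca and Timmer, in
which noncompeting retailers buy one product from a single supplier at a
wholesale price above its constant unit cost. Under the original
assumptions, we give short proofs that these games are balanced and that the
minimal-gain-per-capita solution is characterized by four properties. The
proofs describe an allocation by the fees that the retailers pay to the
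supplier. In these terms the core and the four properties can be read off
from two identities, and the only estimate needed is that buying at cost is
better than buying above cost.
\end{abstract}

\section{Introduction}

Retailers who buy from the same supplier can raise their profits in two
ways. They can pool their orders to obtain a quantity discount, or they can
join forces with the supplier and obtain the product at cost. Guardiola,
Meca and Timmer \cite{GMT} modelled these options, for one period and
noncompeting retailers, by a class of cooperative games called RS-games.
They proved that RS-games are balanced. They also introduced the
minimal-gain-per-capita (mgpc) solution, and characterized it by efficiency,
stability for retailers, retailer reduction and preservation of differences.
We give simpler proofs of both theorems and of the accompanying results on
the core.

In \cite{GMT} these results are reached in several stages. Balancedness uses
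a lemma on profit functions and a separate theorem on the core. A further
lemma and corollary lead to a description of the core by wholesale prices.
Uniqueness of the mgpc-solution is proved, while the verification of its four
properties is left to the reader. Finally, its membership of the core is
derived from strict monotonicity of the game, which in turn is derived from
positivity and superadditivity.

The closest later papers treat several suppliers with bounded capacity
\cite{GMP} and an agricultural chain \cite{BGM}. Both prove balancedness by
checking directly the allocation of \cite{GMT} that leaves nothing to the
supplying side, after lemmas that compare the profits of different
coalitions. Their characterizations follow the pattern of \cite{GMT}.

Our approach is to take that allocation as the origin. Each retailer is
credited with the profit it would make by buying at cost, and we record only
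the fee it pays out of this amount. Measuring payoffs downwards from marginal
contributions is a classical idea. It underlies the $\tau$-value of Tijs
\cite{T81} and the description of the core of big boss games \cite{MNPT},
and our function $g$ below is the gap function of Driessen and Tijs
\cite{DT85}, restricted to coalitions of retailers.

For RS-games this change of variables brings two simplifications. First, one
short inequality replaces all the auxiliary results listed above. In
particular, superadditivity and monotonicity of the game are not needed.
Second, each of the four properties becomes an equivalent condition on the
fees, so existence and uniqueness are proved together. The uniqueness
argument of \cite{GMT} is already brief, and we keep its central observation
that a lower bound of a set which belongs to the set is its minimum. The gain
for that argument alone is therefore modest. Most of the saving is in the
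route from the model to the full set of results.

Section \ref{SecPrel} fixes the terminology. Sections \ref{SecProblems} and
\ref{SecGames} recall the model and prove the inequality. The core is treated
in section \ref{SecCore} and the mgpc-solution in section \ref{SecSolution}.
We close with some remarks in section \ref{SecConcl}. No proof relies on a
cited result.

\section{Preliminaries on cooperative games\label{SecPrel}}

A TU game $(M,v)$ consists of a finite set $M$ of players and a real function
$v$ on the subsets of $M$ with $v(\emptyset)=0$. Nonempty subsets are called
coalitions. For a vector $x$ and a set $S$ of its indices we write
$x(S)=\sum_{i\in S}x_i$ and $s=|S|$. The core of the game is
\[
Core(M,v)=\{x\in\mathbb{R}^M \mid x(M)=v(M),\ x(S)\ge v(S)
\text{ for all }S\subseteq M\}.
\]
As in \cite{GMT}, balanced means that the core is nonempty. A solution
$\varphi$ on a class of games with player set $M$ assigns a vector
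$\varphi(v)\in\mathbb{R}^M$ to each game in the class.

\section{Retailer-Supplier problems\label{SecProblems}}

An RS-problem is a triple $(c,w,p)$. The number $c$ is the supplier's unit
cost. A retailer who orders $q$ units pays $w(q)$ per unit and expects to
sell at $p(q)$ per unit. The functions
$w:\mathbb{R}_+\to(c,\infty)$ and $p:\mathbb{R}_+\to\mathbb{R}$ are
continuous and nonincreasing, $p(0)>w(0)$, and $p(\bar q)=c$ for some
$\bar q>0$.

If the retailer could buy at cost, its profit would be
\[
m=\max_{q\ge0}\,(p(q)-c)q.
\]
The objective is continuous, positive for small $q>0$ and nonpositive for
$q\ge\bar q$. Hence the maximum is attained and $m>0$. Any maximizer $q^c$
satisfies $q^c>0$ and $p(q^c)>c$, so the constraint $p(q)\ge c$ imposed in
\cite{GMT} does not affect $m$.

\section{Retailers-Supplier games\label{SecGames}}

Let $N=\{1,\dots,n\}$, $n\ge1$, be the retailers and let $0$ be the supplier.
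For $S\subseteq N$ put $S_0=S\cup\{0\}$. An RS-situation is a tuple
$(N_0,c,w,P)$, with $P=(p_1,\dots,p_n)$, such that every $(c,w,p_i)$ is an
RS-problem. We write $\bar q_i$, $m_i$ and $q_i^c$ for the corresponding
quantities of retailer $i$.

A coalition of retailers pays the wholesale price of its total order, whereas
a coalition containing the supplier buys at cost.

\begin{definition}[\cite{GMT}]
The RS-game $(N_0,v)$ of an RS-situation is given by $v(\emptyset)=0$,
\[
v(S_0)=m(S)\qquad\text{for }S\subseteq N,
\]
and
\[
v(S)=\max_{q\in\mathbb{Q}^S}\sum_{i\in S}\bigl(p_i(q_i)-w(q(S))\bigr)q_i
\qquad\text{for }\emptyset\ne S\subseteq N,
\]
where $\mathbb{Q}^S=\{q\in\mathbb{R}_+^S\mid p_i(q_i)\ge w(q(S))
\text{ for all }i\in S\}$.
\end{definition}

The last maximum is attained: $\mathbb{Q}^S$ contains $0$, is closed, and is
bounded because $p_i(q_i)>c$ forces $q_i<\bar q_i$. Note that
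$v(\{0,i\})=m_i$. The gain of $S\subseteq N$ from cooperating with the
supplier is
\[
g(S)=v(S_0)-v(S)=m(S)-v(S).
\]
The following lemma is our only estimate on the game.

\begin{lemma}\label{LemGain}
In an RS-game, $g(S)>0$ for every coalition $S\subseteq N$.
\end{lemma}

\begin{proof}
Let $q$ attain $v(S)$. The term of retailer $i$ is $0<m_i$ if $q_i=0$.
Otherwise it is less than $(p_i(q_i)-c)q_i\le m_i$, because $w>c$. Summing
over $S$ gives $v(S)<m(S)$.
\end{proof}

\section{The core of RS-games\label{SecCore}}

Given a vector $x\in\mathbb{R}^{N_0}$, define the \emph{fee} of retailer $i$
as $t_i=m_i-x_i$. Then $x(S)=m(S)-t(S)$, so for every $S\subseteq N$
\begin{align}
x(S)-v(S)&=g(S)-t(S),\label{EqWithout}\\
x(S_0)-v(S_0)&=x_0-t(S).\label{EqWith}
\end{align}
These two identities determine the core.

\begin{theorem}\label{ThCore}
Let $(N_0,v)$ be an RS-game. A vector $x$ with fees $t$ belongs to the core
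if and only if
\[
x_0=t(N),\qquad t\ge0,\qquad t(S)\le g(S)\ \text{ for all }S\subseteq N.
\]
In particular, the game is balanced.
\end{theorem}

\begin{proof}
By (\ref{EqWith}), $x(N_0)=v(N_0)$ means $x_0=t(N)$. The right-hand side of
(\ref{EqWith}) is then $t(N\setminus S)$, which is nonnegative for all $S$
exactly when $t\ge0$. By (\ref{EqWithout}), the remaining core conditions are
$t(S)\le g(S)$. By lemma \ref{LemGain}, $t=0$ and $x_0=0$ meet all these
conditions.
\end{proof}

\bigskip
This gives theorems 5.1 and 5.2 of \cite{GMT}. Zero fees correspond to the
altruistic allocation $(0,m_1,\dots,m_n)$ of that paper. Its theorem 5.6, on
wholesale prices, is obtained by charging each fee per unit ordered.

\begin{corollary}
Let $(N_0,v)$ be the game of an RS-situation $(N_0,c,w,P)$. Its core consists
of the vectors
\[
x_0=\sum_{i\in N}(w_i^*-c)q_i^c,\qquad
x_i=(p_i(q_i^c)-w_i^*)q_i^c\quad(i\in N),
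\]
where the prices $w_i^*\ge c$ satisfy
$\sum_{i\in S}w_i^*q_i^c\le\sum_{i\in S}p_i(q_i^c)q_i^c-v(S)$ for all
$S\subseteq N$.
\end{corollary}

\begin{proof}
Substitute $t_i=(w_i^*-c)q_i^c$ and $m_i=(p_i(q_i^c)-c)q_i^c$ in theorem
\ref{ThCore}. The substitution is invertible because $q_i^c>0$.
\end{proof}

\section{A solution for RS-games\label{SecSolution}}

Zero fees leave the supplier unrewarded. To select a different allocation,
\cite{GMT} asks that a solution $\varphi$ have the following properties in
every RS-game. The last one is adapted there from Hart and Mas-Colell
\cite{HM89}.

\begin{description}
\item[(EF)] Efficiency: $\sum_{i\in N_0}\varphi_i(v)=v(N_0)$.

\item[(SR)] Stability for retailers: $\sum_{i\in S}\varphi_i(v)\ge v(S)$ for
every coalition $S\subseteq N$.

\item[(RR)] Retailer reduction: for each $i\in N$ there is a coalition
$S\subseteq N$, not necessarily containing $i$, with
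$\varphi_i(v)=v(\{0,i\})-(v(S_0)-v(S))/s$.

\item[(PD)] Preservation of differences for retailers:
$\varphi_i(v)-\varphi_j(v)=v(\{0,i\})-v(\{0,j\})$ for all $i,j\in N$.
\end{description}

Let $G=\{g(S)/s\mid\emptyset\ne S\subseteq N\}$ be the finite set of gains
per capita, and let $\beta=\min G$. The mgpc-solution $\xi$ charges each
retailer the fee $\beta$:
\[
\xi_0(v)=n\beta,\qquad \xi_i(v)=v(\{0,i\})-\beta\quad(i\in N).
\]
We now prove the characterization, theorem 6.1 of \cite{GMT}.

\begin{theorem}\label{ThMain}
A solution on the class of RS-games with player set $N_0$ satisfies (EF),
(SR), (RR) and (PD) if and only if it is $\xi$.
\end{theorem}

\begin{proof}
Fix a game and let $x$ be the vector that the solution assigns to it.
Property (PD) says that all fees of $x$ equal one number $\tau$. In that case
\[
\begin{array}{lll}
\text{(RR)}&\iff\ \tau\in G&\quad\text{by the definition of a fee},\\[2pt]
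\text{(SR)}&\iff\ \tau\le\min G&\quad\text{by (\ref{EqWithout})},\\[2pt]
\text{(EF)}&\iff\ x_0=n\tau&\quad\text{by (\ref{EqWith}) with }S=N.
\end{array}
\]
The three conditions on the right hold exactly when $\tau=\beta$ and
$x_0=n\beta$, that is, when $x=\xi(v)$.
\end{proof}

\bigskip
The stability of this solution, lemma 6.2 of \cite{GMT}, follows at once.

\begin{corollary}
In every RS-game, $\xi(v)\in Core(N_0,v)$ and $\xi_0(v)>0$.
\end{corollary}

\begin{proof}
By theorem \ref{ThCore}, an efficient vector with common fee $\tau$ is in the
core exactly when $0\le\tau\le\beta$. By lemma \ref{LemGain}, $\beta>0$.
\end{proof}

\bigskip
So the core allocations with equal fees form a segment, with the altruistic
allocation at one end and the mgpc-solution at the other.

\begin{example}
In example 4.3 of \cite{GMT} there are two retailers, with $m_1=25/4$,
$m_2=9$, $v(\{1\})=13/4$, $v(\{2\})=6$ and $v(\{1,2\})=49/4$. All three
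coalitions of retailers have gain $3$. In terms of fees the core is therefore
the triangle $t_1,t_2\ge0$, $t_1+t_2\le3$. Here $G=\{3/2,3\}$, the equal fees
in the core run from $0$ to $3/2$, and $\xi(v)=(3,19/4,15/2)$.
\end{example}

\section{Concluding remarks\label{SecConcl}}

We have derived balancedness of RS-games, the two descriptions of their core,
and the characterization and stability of the mgpc-solution from lemma
\ref{LemGain} and the identities (\ref{EqWithout}) and (\ref{EqWith}). The
proofs also show which assumptions matter. The identities, and with them
theorem \ref{ThMain}, hold for any class of games on $N_0$ in which
$v(S_0)=\sum_{i\in S}v(\{0,i\})$ for all $S\subseteq N$. The inequality $w>c$
makes the gains positive, which yields balancedness and a positive payoff to
the supplier. Monotonicity of $w$ is never used.

Two questions remain for further work: (1) whether fees also shorten the
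proofs for the models of \cite{GMP,BGM}, where coalitions with a supplier
need not be additive in the retailers; (2) for which price functions $\beta$
can be computed without inspecting all coalitions.

\begin{thebibliography}{9}

\bibitem{BGM} A.\ Bekolli, L.A.\ Guardiola and A.\ Meca, Profit allocation in
agricultural supply chains: exploring the nexus of cooperation and
compensation, arXiv:2307.11065 (2023).

\bibitem{DT85} T.S.H.\ Driessen and S.H.\ Tijs, The $\tau$-value, the core
and semiconvex games, International Journal of Game Theory 14, 229--247
(1985).

\bibitem{GMP} L.A.\ Guardiola, A.\ Meca and J.\ Puerto, Allocating the
surplus induced by cooperation in distribution chains with multiple suppliers
and retailers, arXiv:2303.00868 (2023).

\bibitem{GMT} L.A.\ Guardiola, A.\ Meca and J.\ Timmer, Cooperation and
profit allocation in distribution chains, Decision Support Systems 44, 17--27
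(2007). Statement numbers refer to the arXiv version of February 2024.

\bibitem{HM89} S.\ Hart and A.\ Mas-Colell, Potential, value, and
consistency, Econometrica 57, 589--614 (1989).

\bibitem{MNPT} S.\ Muto, M.\ Nakayama, J.\ Potters and S.H.\ Tijs, On big
boss games, The Economic Studies Quarterly 39, 303--321 (1988).

\bibitem{T81} S.H.\ Tijs, Bounds for the core and the $\tau$-value, in:
O.\ Moeschlin and D.\ Pallaschke, Eds., Game Theory and Mathematical
Economics, 123--132 (North-Holland, Amsterdam, 1981).

\end{thebibliography}

\end{document}
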